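# The Memory Cost of Learning Suffix Tree Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

On any $n$ input-output pairs, a mixture of suffix tree transducers has logarithmic loss within $O(k\log n)$ of the best tree with $k$ leaves. Its memory, however, grows with $n$. We determine what can be achieved with $B$ bits. We assume fixed finite alphabets, a known length $n$, and a sequence fixed in advance. We take $k$ at least logarithmic in $n$, and $B$ between $k$ and $n$ with polylogarithmic margins. Up to powers of $\log n$, the optimal regret is then $kn/B$ for deterministic learners and $k\sqrt{n/B}$ for randomized learners. The depth of the trees is unrestricted. The lower bounds need no computational assumption, and they also hold for predicting a sequence from its own past.

## 1 Introduction

Models that predict from a suffix of the input are a basic tool in compression and in the analysis of natural sequences. Context tree weighting [20, 19] averages over all such models at once. Singer [17] extended this method to probabilistic transducers and obtained an online algorithm that competes with an infinite pool of trees. These algorithms keep statistics for every suffix they meet, so their memory grows with the data even when the best tree is small. A learner that runs long enough has to forget, and it is natural to ask how much this costs.

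Earlier work on bounded memory addresses other aspects of this question. Finite-state predictors are compared with models of fixed structure in [12]. The number of contexts needed under the zero-one loss is studied in [22], and in [6] the size of a learned tree is tied to the number of mistakes. For $E$ arbitrary experts with bounded losses, a recent line of work [18, 14, 13] gives regret of order $\sqrt{En/B}$, up to logarithms, and deterministic learners are treated in [21]. In our setting $E$ is exponential in $k$. Moreover, those bounds do not go below $\sqrt n$, whereas the mixture has logarithmic regret.

In this paper we find the tradeoff between memory and logarithmic loss, up to powers of $\log n$, in the range stated in Thm. 1. For deterministic learners, erasing the mixture whenever the memory fills is essentially optimal. Randomized learners can reduce the regret per leaf to its square root. To our knowledge, neither law was known.

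The main work is the randomized algorithm. It runs many small knockout tournaments among sampled suffixes, and it uses the winners to guide the search for deeper ones. It borrows sampling and eviction from [4, 14, 13], specialists from [7], weight sharing from [8], and the chaining of weak learners from [2]. The lower bounds adapt the information arguments of [16, 3] and the rectangle arguments used for data streams [1].

## 2 Suffix Tree Transducers and Bounded Memory

Let $\Sigma_{in}$ and $\Sigma_{out}$ be finite alphabets containing $0$ and $1$. Constants may depend on their sizes, and $n$ is assumed sufficiently large. Logarithms are natural unless a base is shown. Set $x_t=0$ for $t\le0$. A string $w$ is a *context* of round $t$ if it is a suffix of $\ldots x_{t-1}x_t$.

A suffix tree transducer $T$ is a finite tree of strings. Its root is the empty string, and each internal node $w$ has the children $aw$, $a\in\Sigma_{in}$. Each leaf $v$ carries a distribution $\gamma_v$ on $\Sigma_{out}$. In every round exactly one leaf is a context, and $T$ predicts with its distribution. We write $|T|$ for the number of leaves. There are fewer than $|T|$ internal nodes, so the depth is also less than $|T|$.

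For forecast sequences $q=(q_1,\ldots,q_n)$ and $q'$, let

$$Loss(q)=-\sum_{t=1}^n\log q_t(y_t),\qquad Gain(q',q)=Loss(q)-Loss(q').$$

In round $t$ a learner reads $x_t$, announces $q_t$, and reads $y_t$. It knows $n$ and $t$, and it carries at most $B$ bits from one round to the next. Its regret is $Loss(q)-\min_{|T|\le k}Loss(T)$. Let $R_{det}$ be the smallest worst-case regret of a deterministic learner. Let $R_{rand}$ be the smallest worst-case expected regret of a randomized learner, where the sequence does not depend on the learner's coins.

**Theorem 1** *There is a constant $C$ such that, whenever $k\ge C\log n$ and $Ck\log^7n\le B\le n/(C\log^3n)$,*

$$\frac{1}{C\log^3n}\cdot\frac{kn}{B}\ \le\ R_{det}\ \le\ C\log n\cdot\frac{kn}{B},$$

$$\frac{1}{C\log^3n}\cdot k\sqrt{\frac nB}\ \le\ R_{rand}\ \le\ C\log^5n\cdot k\sqrt{\frac nB}.$$

*Both lower bounds hold already for binary sequences with $x_t=y_{t-1}$.*

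Put $\lambda=(|\Sigma_{out}|+6)\log n$. On any sequence of at most $n$ symbols, the loss of the add-$\frac12$ estimator exceeds that of the best fixed distribution by at most $\frac12(|\Sigma_{out}|-1)\log n+O(1)$ [10]. This is at most $\lambda-1$.

The deterministic upper bound is immediate. Cut the sequence into segments of length $\Theta(B)$, and store the current segment together with the $k$ inputs before it. Predict with the mixture of [17], with depth $k$ and stopping probability $\frac12$, trained on the current segment alone. A tree with at most $k$ leaves has prior weight at least $4^{-k}$. Each of the $O(n/B)$ segments therefore costs at most $k\log4+k\lambda$.

The other three bounds are Thms. 2, 3 and 4.

## 3 An Online Tournament

We first describe a small unit that improves a given sequence of forecasts. Many units will be chained, so each one sees two forecasts: the *base* $b$ that entered the chain, and the *current* forecast $c$ from the preceding unit. If a distribution $\theta$ is better than $b$, we would like to use it to improve $c$. Define

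$$\psi(y)=\frac1Z\Big[\max\Big(c(y)-\frac{b(y)}4,\ \frac{c(y)}2\Big)+\frac{\theta(y)}4\Big],\tag{1}$$

where $Z$ normalizes. We measure the discrepancy between $b$ and $c$ by two nonnegative quantities,

$$\omega(y)=\log\frac{b(y)+c(y)}{2\sqrt{b(y)c(y)}},\qquad \kappa=-\log\sum_{y'}\sqrt{b(y')c(y')}.$$

**Lemma 3.1** *For positive distributions $b,c,\theta$ and every $y$, we have $\psi(y)\ge\theta(y)/5$ and*

$$\log\frac{\psi(y)}{c(y)}\ \ge\ \frac14\log\frac{\theta(y)}{b(y)}-3\omega(y)-\kappa.$$

*Proof.* We have $Z=1+\frac14\sum(b-2c)_+\le\frac54$, which gives the first claim. Since $b-2c\le2(\sqrt b-\sqrt c)^2$, we also have $\log Z\le1-\sum\sqrt{bc}\le\kappa$.

Let $\xi=c(y)/b(y)$. Concavity of the logarithm, with weights $\frac34$ and $\frac14$, gives

$$\log\frac{Z\psi(y)}{c(y)}\ge\frac14\log\frac{\theta(y)}{b(y)}-f(\xi),\qquad f(\xi)=\frac14\log\xi-\frac34\log\max\Big(\frac{4\xi-1}{3\xi},\frac23\Big).$$

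Regard $\omega$ as a function of $\xi$. Both $f$ and $\omega$ vanish at $1$, and for $\xi>\frac12$,

$$\xi f'(\xi)=\frac{\xi-1}{4\xi-1},\qquad \xi\omega'(\xi)=\frac{\xi-1}{2(\xi+1)}.$$

The ratio of these derivatives lies in $(0,3]$, so $f\le3\omega$ for $\xi\ge\frac12$. As $\xi$ decreases below $\frac12$, $f$ decreases and $\omega$ increases. Hence $f\le3\omega$ everywhere. ∎

We write $d_t=3\omega_t(y_t)+\kappa_t$ for the discrepancy in round $t$. All our forecasts are built from the uniform distribution by averaging, by normalized geometric means, and by Equ. (1) with an add-$\frac12$ estimate $\theta$. They are therefore $\Omega(1/n)$, and in particular at least $e^{-\lambda}$.

A *tournament* has two parameters, both powers of two: a number of blocks $M\le n$ and a scale $h$. Put

$$\tau=4\lambda M,\qquad H=\log_2M+1\le\lambda.$$

Besides the data and the sequences $b$ and $c$, the tournament reads a table of strings. The table contains the empty string and only grows with time. In this section all of these are fixed, and only the tournament's own coins are random.

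Let $u_t$ be the longest context of round $t$ that is in the table in that round. A string $w$ is *awake* in round $t$ if it is a context of that round and $|w|\ge|u_t|$.

A *trial* $(s,w)$ starts in round $s$. It keeps an add-$\frac12$ estimate $\theta$, trained on the rounds from $s$ onward in which $w$ is awake. In those rounds it predicts by Equ. (1), and otherwise it predicts $c_t$. Its *score* $W(t)$ is its gain over $c$ in rounds $s,\ldots,t$. Its *peak* is the largest score it has had so far, counting the initial score $0$.

Divide the rounds into $M$ consecutive nonempty blocks of length at most $2n/M$. Each block independently starts one trial, in a uniformly random round $s$ of the block. Its string is the context of round $s$ of length $|u_s|+U$. With probability $\frac12$ we take $U=0$, and otherwise $U$ is uniform on $\{0,\ldots,2h-1\}$.

The dyadic unions of blocks form $2M-1$ *intervals*, arranged in $H$ levels. The survivor of a block is its trial. At the end of a longer interval, the survivors of its two halves meet. The one with the lower peak is discarded, and in a tie the later one is discarded. Thus at most $H$ trials are alive at any time.

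Let $\Pi_I$ be the peak of the survivor of $I$ at the end of $I$. By induction, no trial that started in $I$ has had a larger score by then. The tournament *elects* the string of the first trial whose score exceeds $\tau$. It elects at most one string.

It remains to define the output $c'$. A reserve starts with capital $1$ and always predicts $c_t$. Each new trial takes the fraction $\epsilon=n^{-3}$ of the reserve. The forecast $c'_t$ is the average of the predictions of the reserve and the live trials, weighted by capital. After $y_t$ is read, each capital is multiplied by the probability its owner gave to $y_t$, divided by $c_t(y_t)$. Each trial then returns the fraction $\epsilon$ of its capital to the reserve, and a discarded trial returns all of it.

**Lemma 3.2** *For every level, $Gain(c',c)\ge\sum_I(\Pi_I-\lambda)_+-1/n$, where the sum is over the intervals of that level.*

*Proof.* The total capital after round $n$ is $\exp Gain(c',c)$. Follow one portion of it. In each interval of the level with $\Pi_I>\lambda$, this portion enters the survivor when it starts and leaves at its peak. At all other times it stays in the reserve. Each visit multiplies it by at least $\epsilon^2e^{\Pi_I}\ge e^{\Pi_I-\lambda+1}$, apart from factors $1-\epsilon$, of which there is at most one per round. ∎

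Let $Y=\sum_I(\Pi_I-\lambda)_+$, summed over all levels. By Lemma 3.2, the gain is always at least $Y/H-1/n$. If there is an election, it is also at least $\frac34\tau-1/n$.

The next lemma says that when $Y$ is typically small, useful strings have a good chance of being elected. A *piece* consists of a string $w$, a distribution $\gamma_w$, and the set $E_w$ of all rounds in some time range in which $w$ is awake.

**Lemma 3.3** *Assume $\mathbb E\min(Y,\tau)\le\tau/(8H)$. Let $\mathcal W$ be a family of pieces with distinct strings. Suppose that a trial starting in any round of $E_w$ chooses $w$ with probability at least $p$. Put*

$$G(\mathcal W)=\sum_{w\in\mathcal W}\Big[\sum_{t\in E_w}\Big(\log\frac{\gamma_w(y_t)}{b_t(y_t)}-4d_t\Big)-10\tau\Big].$$

*Then, with probability at least $pM\,G(\mathcal W)/(4\lambda n)$, some $w\in\mathcal W$ is elected no later than round $\max E_w$.*

*Proof.* Define the deterministic thresholds

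$$\beta_I=\lambda+4H\,\mathbb E\big[(\Pi_I-\lambda)_+\mathbf 1\{Y\le\tau\}\big].$$

The assumption gives $\sum_I\beta_I\le2M\lambda+\tau/2=\tau$. By Markov's inequality,

$$\Pr[\Pi_I>\beta_I]\le\Pr[Y>\tau]+\frac1{4H}\le\frac1{2H}.$$

Call $(s,w)$, with $s\in E_w$, *good* if this trial, when run without being discarded, has both of these properties:

- Its score exceeds $\beta_I$ at the end of every interval $I\ni s$ that ends before round $\max E_w$.
- Its score exceeds $\tau$ in round $\max E_w$.

Since $\beta_I\le\tau$, a good trial has peak above $\beta_I$ at the end of every interval $I\ni s$.

Fix a good pair. Its opponent in $I$ is the survivor of the half of $I$ that does not contain $s$. Let $O_I$ be the peak of this opponent at the end of $I$. Then $O_I\le\Pi_I$ for all outcomes of the coins, and $O_I$ depends only on the coins of that half. Hence, given that $(s,w)$ is drawn, with probability at least $\frac12$ we have $O_I\le\beta_I$ in all its matches.

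In that case the good trial wins every match, and no other trial ever scores above $\tau$. So it is elected by round $\max E_w$. These events are disjoint for different good pairs, and each has probability at least $\frac M{2n}\cdot p\cdot\frac12$.

It remains to show that there are at least $G(\mathcal W)/\lambda$ good pairs. Fix $w$, and let $g'_t=\log(\gamma_w(y_t)/b_t(y_t))-4d_t\le\lambda$. For $s\in E_w$ and $s\le t\le\max E_w$, Lemma 3.1 and the add-$\frac12$ bound give

$$\sum_{t'\in E_w\cap[s,t]}g'_{t'}\le4W(t)+\lambda,\tag{2}$$

where $W$ is the score of $(s,w)$. Remove the rounds of $E_w$ from left to right, always looking at the first remaining round $s$.

- If $(s,w)$ is good, remove $s$. It contributes at most $\lambda$.
- If the first property fails at some $I$, remove all rounds up to the end of $I$. By Equ. (2) they contribute at most $5\beta_I$. No interval is used twice.
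- If only the second property fails, remove all remaining rounds. They contribute at most $5\tau$.

Thus $\sum_{t\in E_w}g'_t$ is at most $10\tau$ plus $\lambda$ times the number of good pairs with string $w$. Summing over $w$ completes the proof. ∎

## 4 Structure Estimation

A tournament has to guess the length of a useful suffix. Since a tree with $k$ leaves may have depth $k-1$, blind guessing is too costly. We therefore locate the leaves gradually. At a coarse scale a guess rarely succeeds, but each success serves many leaves.

The *anchor* $a_h(w)$ is the suffix of $w$ of length $h\max(\lfloor|w|/h\rfloor-1,\,0)$. It satisfies $|w|-|a_h(w)|<2h$. If $|T|\le k$, the leaves of $T$ have at most $k/h$ distinct nonempty anchors at scale $h$. Indeed, each such anchor begins a downward path of $h$ internal nodes. These paths are disjoint because they begin at distinct nodes whose depths are multiples of $h$.

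Fix a power of two $N\le n$. A *layer* with parameter $M$ receives a forecast sequence $b$. It has one *stage* for each scale $h=N,N/2,\ldots,1$, so there are at most $\lambda$ stages. All stages run simultaneously, with independent coins.

Stage $h$ is a chain of $N$ tournaments with parameters $M$ and $h$. They share the base $b$ and a table $F_h$. Set $c^0=b$. Tournament $j$ receives $c^{j-1}$ and outputs $c^j$.

Initially each table holds only the empty string. When a tournament of stage $h\ge2$ elects $w$, it *sends* $a_{h/2}(w)$ to $F_{h/2}$, where it is present from the next round on. Hence $F_h$ does not depend on the coins of stage $h$ or of the finer stages.

For every $c^j$ of every stage, form the arithmetic mean and the normalized geometric mean of $b$ and $c^j$. Their gains over $b$ are, respectively,

$$\tfrac12Gain(c^j,b)+\sum_t\omega_t(y_t)\qquad\text{and}\qquad\tfrac12Gain(c^j,b)+\sum_t\kappa_t.\tag{3}$$

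The output $q$ of the layer is the Bayesian mixture, with a uniform prior, of $b$ and all these means. Its loss is within $\lambda-1$ of the best of them.

**Lemma 4.1** *Assume $N\ge200k\lambda^2$ and $NM^2\ge200n\lambda$. Fix the data, the sequence $b$, and a transducer $T$ with $|T|\le k$. Always $Gain(q,b)\ge-\lambda$. If*

$$Loss(b)-Loss(T)\ge125\lambda k\tau,$$

*then $Gain(q,b)\ge\frac34k\tau$ with probability at least $1-3\lambda e^{-\lambda}$.*

*Proof.* The first claim holds because $b$ is in the mixture. Call a stage *quiet* if each of its means gains less than $k\tau$ over $b$. Since $\lambda\le\tau/4$, it suffices to bound the probability that all stages are quiet.

*Consequences of being quiet.* By Lemma 3.2, $Gain(c^j,b)\ge-1$. If both means of $c^j$ gain less than $k\tau$, then Equ. (3) gives

$$Gain(c^j,b)<2k\tau,\qquad\sum_td_t\le5k\tau,\tag{4}$$

where $d_t$ compares $b$ with $c^j$. The gains add up along the chain. So a quiet stage has at most $3k$ elections, and its tournaments satisfy $\sum_jY_j\le3Hk\tau$.

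*Dividing the regret among the stages.* For a leaf $v$, let $g_v(t)=\log(\gamma_v(y_t)/b_t(y_t))$ if $v$ is a context of round $t$, and let $g_v(t)=0$ otherwise.

Set $t_N(v)=0$ and $t_{1/2}(v)=n$. For $h\ge2$, let $t_{h/2}(v)$ be the larger of $t_h(v)$ and the round in which $a_{h/2}(v)$ is first sent to $F_{h/2}$. That round is taken to be $0$ for the empty string and $n$ for a string that is never sent. Note that $a_N(v)$ is empty. Thus, for every $h$, the anchor $a_h(v)$ is in $F_h$ in all rounds after $t_h(v)$. Define

$$\Delta_h=\sum_v\ \sum_{t_h(v)<t\le t_{h/2}(v)}g_v(t).$$

These numbers add up to $Loss(b)-Loss(T)$, so some $\Delta_h$ is at least $125k\tau$.

Fix $h$, and fix coins for the coarser stages that make them quiet. This determines all $t_h(v)$ and the evolution of $F_h$, which receives at most $3k$ strings. Let $\mathcal B$ be the event that stage $h$ is quiet and $\Delta_h\ge125k\tau$. It suffices to prove $\Pr[\mathcal B]\le3e^{-\lambda}$.

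*A potential.* Suppose $h\ge2$. For each nonempty string $u$ of the form $a_{h/2}(v)$, let

$$A_u(t)=\sum_{v:\,a_{h/2}(v)=u}\ \sum_{t_h(v)<t'\le t}g_v(t').$$

This function starts at $0$ and rises by at most $\lambda$ per round. Let $\mu_u^j$ be its maximum up to the first round in which one of the tournaments $1,\ldots,j$ sends $u$, or up to round $n$ if none does. Then $\mu_u^j$ is nonincreasing in $j$, and $\Delta_h\le\sum_u\mu_u^N$.

Reveal the coins of the stage one whole tournament at a time. Call step $j$ *open* if both means of $c^{j-1}$ gain less than $k\tau$ and $\sum_u\mu_u^{j-1}\ge125k\tau$. For $h=1$, replace the second condition by $\Delta_1\ge125k\tau$. Whether a step is open is known before its coins are revealed. On $\mathcal B$, all $N$ steps are open.

*Pieces for an open step.* We give each leaf a deadline $f(v)$. For $h=1$, take $f(v)=n$.

For $h\ge2$, consider each $u$ with $\mu_u^{j-1}\ge4\lambda$. The deadline of the leaves with anchor $u$ is the first round in which $A_u\ge\mu_u^{j-1}/2$. If tournament $j$ elects one of these leaves by its deadline, then

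$$\mu_u^j\le\tfrac12\mu_u^{j-1}+\lambda\le\tfrac34\mu_u^{j-1}.\tag{5}$$

All other leaves get deadline $0$. The omitted anchors contribute at most $4\lambda k\le k\tau$ to the potential. So, for every $h$,

$$\sum_v\ \sum_{t_h(v)<t\le f(v)}g_v(t)\ge62k\tau.\tag{6}$$

Take each round $t\in(t_h(v),f(v)]$ in which $v$ is a context, and assign it to the longer of $v$ and $u_t$. This produces pieces of two kinds, each with the distribution $\gamma_v$.

The rounds assigned to $v$ are exactly those in this range in which $v$ is awake. In them $|u_t|\ge|a_h(v)|>|v|-2h$, so a new trial chooses $v$ with probability at least $1/(4h)$.

The rounds assigned to a longer table string $w$ are exactly those in this range, after $w$ entered the table, in which $w$ is awake. In them a new trial chooses $w$ with probability at least $\frac12$.

There are at most $4k$ pieces, and their sets of rounds are disjoint. By Equs. (4) and (6), their total value of $G$ is at least $(62-20-40)k\tau=2k\tau$. Hence the pieces of one of the two kinds have $G\ge k\tau$.

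*Counting the open steps.* Consider three variables with values in $[0,1]$:

- $Z_j^{(1)}=\min(Y_j,\tau)/\tau$.
- $Z_j^{(2)}$ indicates that tournament $j$ elects a string.
- $Z_j^{(3)}$ indicates that $\mu_u^j\le\frac34\mu_u^{j-1}$ for some $u$ with $\mu_u^{j-1}\ge4\lambda$. It is zero if $h=1$.

By Lemma 3.3 and Equ. (5), in every open step at least one of them has conditional mean as large as shown below.

| Variable | Conditional mean at least | Sum on $\mathcal B$ at most |
|---|---|---|
| $Z^{(1)}$ | $1/(8H)$ | $3Hk$ |
| $Z^{(2)}$ | $kM^2/(4n)$ | $3k$ |
| $Z^{(3)}$ | $kM^2/(4hn)$ | $2k\lambda/h$ |

For the last sum, there are at most $2k/h$ anchors. Each $\mu_u$ starts at no more than $n\lambda$, so it can shrink in this way at most $\lambda$ times. The last row can apply only if a nonempty anchor exists, and then $h\le2k$.

For any adapted $Z_j\in[0,1]$ with conditional means $\bar Z_j$, the inequality $e^{-z}\le1-z/2$ gives $\mathbb E\exp\sum_j(\bar Z_j/2-Z_j)\le1$. Thus $\sum_j\bar Z_j\le2\sum_jZ_j+2\lambda$, except with probability $e^{-\lambda}$. If this holds for all three variables and $\mathcal B$ occurs, then

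$$N\le8H(6Hk+2\lambda)+\frac{4n}{kM^2}(6k+2\lambda)+\frac{32n\lambda}{M^2}\le64k\lambda^2+\frac{64n\lambda}{M^2}<N.$$

This is impossible, so $\Pr[\mathcal B]\le3e^{-\lambda}$. ∎

The complete algorithm is a cascade of independent layers, starting from the uniform forecast. The parameter $M$ begins at the largest power of two not exceeding $n$. It is halved repeatedly down to $M_0$, the least power of two with $NM_0^2\ge200n\lambda$. For each value of $M$ we use $\lceil170\lambda\rceil$ consecutive layers. The whole cascade is evaluated in each round, so the data is read only once.

**Theorem 2** *There is a constant $C$ such that, for $C\log^7n\le B\le n$, the algorithm can be run with $B$ bits and $B\log^{O(1)}n$ time per round. For every fixed sequence, with probability at least $1-n^{-2}$, its forecasts $q$ satisfy*

$$Loss(q)\le Loss(T)+C\,|T|\sqrt{n/B}\,\log^5n$$

*simultaneously for all suffix tree transducers with $|T|\le B/(C\log^7n)$.*

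*Proof.* Fix $k\le N/(200\lambda^2)$ and a best tree with at most $k$ leaves. Apply Lemma 4.1 to each layer, conditioned on the earlier layers. A union bound over the $O(\lambda^2)$ layers and over $k$ gives failure probability $O(n\lambda^3e^{-\lambda})\le n^{-3}$.

Suppose there is no failure. We claim that the regret is at most $126\lambda k\tau$ after the layers with parameter $M$. Before them it is at most $252\lambda k\tau$. This is clear for the first $M$, and follows by induction for the others. While the regret is at least $125\lambda k\tau$, each layer lowers it by at least $\frac34k\tau$. Below that level, a layer raises it by at most $\lambda$. The claim follows. The final regret is therefore

$$O(k\lambda^2M_0)=O\big(k\lambda^{5/2}\sqrt{n/N}\big).$$

We turn to the memory. All strings used have length below $4N$, so we keep the last $4N$ inputs. Each string in a trial or table is stored as its length and a fingerprint [9]. The fingerprint is the value of the string, read as a polynomial, at one random point of a prime field of size $\Theta(n^7)$. The chance that two distinct contexts of equal length in the fixed input collide is $O(n^{-3})$. In the absence of a collision, the algorithm behaves as described. A trial records the fingerprint of its anchor when it starts.

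Forecasts, scores and logarithms of weights are kept to precision $n^{-C'}$ for a large constant $C'$, using $O(\lambda)$ bits each. Forecasts are rounded to distributions. The weight updates are positive linear maps, so errors in their logarithms only add up over time. Lemma 3.2, Equ. (2) and the bound for the layer's mixture leave room for these errors. The analysis of each unit applies to whatever rounded forecasts it receives, so no stability of the cascade is needed.

There are $O(\lambda^2)$ layers, each with at most $\lambda N$ tournaments, each with at most $\lambda$ live trials. The memory is thus $O(N\lambda^5)$ bits, and a round takes time linear in this up to logarithms. Choosing $N=\Theta(B/\lambda^5)$ gives the theorem. ∎

The loss never exceeds $n\lambda$, so the same bound holds in expectation, with a larger constant. This is the randomized upper bound of Thm. 1.

## 5 Lower Bounds and Applications

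Both lower bounds hide a few informative contexts among many useless ones. Let $D=\lceil3\log_2n\rceil$, and let $K$ be the largest power of two not exceeding $k/(|\Sigma_{in}|D)$. Any $K$ strings of a common length at most $D$ are leaves of a tree with at most $k$ leaves. At its other leaves, our trees predict with a fair coin on $\{0,1\}$. The *advantage* of a forecast sequence is its gain over the fair coin.

Consider the following random output sequence. It has $r$ periods, and each period has $m$ slots of $\ell$ bits. The slots of a period are divided into $K$ equal consecutive groups.

Independently for each group $g$, let $Z_g=0$ with probability $\frac12$. Otherwise let $Z_g=(j,a)$, where $j$ is a uniform slot of the group and $a\in\{0,1\}^\ell$ is a uniform word. If $Z_g=(j,a)$, then in each period, independently with probability $\frac12$, the word $a$ is *planted* in slot $j$. All other bits are independent and uniform. The input is either a fixed sequence or $x_t=y_{t-1}$.

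**Lemma 5.1** *If $B\ge3$, $m\ge2500K\ell$ and $m\ge2500\ell^2rB$, then every learner with $B$ bits has expected advantage at most $rK/50$.*

*Proof.* We may fix the learner's coins. Let $Y_{ij}$ be the word in slot $j$ of period $i$. Let $\sigma_i$ be the memory after period $i$, together with the last output. Its entropy is at most $(B+1)\log2\le B$. Write $Z_{-g}$ for the variables of the groups other than $g$. We use standard inequalities for the divergence $KL$ and the mutual information $I$ [5].

For a slot $j$ in group $g$, let $P_0$ and $P_{ja}$ be the laws of $(Z_{-g},\sigma_1,\ldots,\sigma_r)$ given $Z_g=0$ and given $Z_g=(j,a)$. Let $\delta_{ja}$ be their total variation distance. We first show that $\delta_{ja}$ is small on average.

Fix $Z_{-g}$ and $\sigma_{<i}$. Under $Z_g=0$, let $\nu_a$ be the law of $\sigma_i$ given $Y_{ij}=a$, and let $\nu$ be the average of these laws. The conditional laws of $\sigma_i$ under $P_0$ and $P_{ja}$ are $\nu$ and $(\nu+\nu_a)/2$. They satisfy

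$$KL\Big(\nu\,\Big\|\,\frac{\nu+\nu_a}2\Big)\le\sum\frac{(\nu_a-\nu)^2}{2(\nu_a+\nu)}\le\sum\big(\sqrt{\nu_a}-\sqrt\nu\big)^2\le KL(\nu_a\|\nu).$$

Average over $a$ and apply the chain rule. Since $\Pr[Z_g=0]=\frac12$,

$$2^{-\ell}\sum_aKL(P_0\|P_{ja})\le\sum_iI(Y_{ij};\sigma_i\mid\sigma_{<i},Z_{-g},Z_g=0)\le2\sum_iI(Y_{ij};\sigma_i\mid\sigma_{<i},Z).$$

The words of period $i$ are independent given $(\sigma_{<i},Z)$. So the right side, summed over all $m$ slots, is at most $2rB$. By the inequalities of Pinsker and Jensen, the average $\bar\delta$ of all $\delta_{ja}$ satisfies

$$\bar\delta\le\sqrt{rB/m}\le\frac1{50\ell}.\tag{7}$$

Now consider group $g$ in period $i$. Let $\pi_{ja}=\Pr[Z_g=(j,a)\mid\sigma_{<i},Z_{-g}]$. The earlier groups of this period give no further information about $Z_g$. The words of the group have conditional density

$$1+\frac12\sum_{j,a}\pi_{ja}\big(2^\ell\mathbf 1\{Y_{ij}=a\}-1\big)$$

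relative to the uniform law. The learner's conditional expected advantage on the group is at most the divergence of this law from uniform.

Call $(j,a)$ *heavy* if $\pi_{ja}>2^{-\ell}/50$, and let $\eta$ be the total posterior mass of the heavy pairs. The density is the average of two densities. Both omit the factor $\frac12$; the first keeps only the heavy pairs, and the second keeps only the others.

By convexity, the first has divergence at most $\eta\ell$. The divergence of the second is at most its $\chi^2$ divergence. This is at most $2^\ell\sum\pi_{ja}^2\le\frac1{50}$, where the sum is over the pairs that are not heavy. The advantage is thus at most $\frac12(\eta\ell+\frac1{50})$.

Finally, $\mathbb E\eta$ is the probability that $Z_g$ is a heavy pair. There are never more than $50\cdot2^\ell$ heavy pairs. Comparing each $P_{ja}$ with $P_0$ therefore gives

$$\mathbb E\eta\le\frac{K}{2m2^\ell}\Big(50\cdot2^\ell+\sum_{j\in g,\,a}\delta_{ja}\Big).$$

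By Equ. (7) and the assumption on $m$, the average of this over the groups is at most $1/(50\ell)$. Summing over groups and periods proves the lemma. ∎

**Theorem 3** *There is a constant $C$ such that the following holds for $C\log n\le k\le B\le n/(C\log^3n)$. Every randomized learner with $B$ bits has*

*(a) expected regret $\Omega\big(k\sqrt{n/B}/\log n\big)$ on outputs generated, from a fixed input, by some transducer with at most $k$ leaves;*

*(b) expected regret $\Omega\big(k\sqrt{n/B}/\log^{5/2}n\big)$ on some binary sequence with $x_t=y_{t-1}$.*

*Proof.* Take $\ell=1$ for (a) and $\ell=D+1$ for (b). Let $m$ be the least power of two with $m\ge50\sqrt{\ell nB}$, and let $r=\lfloor n/(m\ell)\rfloor$. For large $C$, Lemma 5.1 applies and $r\ge\sqrt{n/B}/(200\ell^{3/2})$. It suffices to exhibit trees whose expected advantage is at least $0.06\,rK$.

(a) Let the input repeat a binary de Bruijn cycle of length $m$, rotated to end with $\log_2m$ zeros. Then each slot is identified by its context of length $\log_2m$. Given $Z$, the outputs are generated by a transducer with at most $k$ leaves. It gives probability $\frac34$ to the bit $a$ in slot $j$ whenever $Z_g=(j,a)$. Its expected advantage is

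$$\frac{rK}2\Big(\frac34\log\frac32+\frac14\log\frac12\Big)\ge0.06\,rK.$$

Generate any leftover rounds from the same transducer. Their expected regret is nonnegative.

(b) Fill any leftover rounds with uniform bits, on which the learner has no expected advantage. For each $Z_g=(j,a)$, take the first $D$ bits of $a$ as a leaf, and give probability $\frac34$ to the last bit. Resolve any conflicts arbitrarily.

A *false match* is a round in which this leaf is a context, other than the last round of a copy planted by group $g$. Fix a round and condition on everything except $a$. The $D$ preceding outputs overlap at most one planted copy of $a$. A false match thus requires each of the first $D$ bits of $a$ to equal either a constant or the bit of $a$ at a fixed nonzero shift. These equations are triangular, so they hold with probability $2^{-D}$.

Hence, with probability at least $1-1/n$, there is no false match at all. In that case the tree gains $\log\frac32$ for every planted copy. Otherwise we use the fair coin as the tree. The expected number of copies is $rK/4$, and there are never more than $rK$. The expected advantage is therefore at least $0.06\,rK$. Averaging yields a fixed sequence with the stated regret. ∎

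**Theorem 4** *In the range of Thm. 3, every deterministic learner with $B$ bits has regret $\Omega\big(kn/(B\log^3n)\big)$ on some binary sequence with $x_t=y_{t-1}$.*

*Proof.* Use $r=\lfloor n/m\rfloor$ periods of $m=10^5D^2B$ rounds. Regard the memory and the last output as the learner's state.

From a given state, the probabilities that the learner assigns to the $2^m$ possible periods sum to at most $1$. So at least $1/11$ of the periods get probability at most $1.1\cdot2^{-m}$. Among these, a set of density at least $2^{-B-1}/11\ge e^{-4B}$ leads to one common next state. Repeating this step gives sets $A_1,\ldots,A_r\subseteq\{0,1\}^m$. On every sequence in $A_1\times\cdots\times A_r$, the learner's advantage is at most $0.1\,r$.

Let $z\in\{0,1\}^m$ be uniform, and let $\rho_i$ be its Hamming distance from $A_i$. The bounded differences inequality [11] gives

$$e^{-4B}\le\Pr[\rho_i=0]\le\exp\big(-2(\mathbb E\rho_i)^2/m\big),$$

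so $\mathbb E\rho_i\le\sqrt{2mB}$. Also, with probability at least $1-1/n$, the substrings of $z$ of length $D$ are all distinct. By Markov's inequality we can fix such a $z$ with $\sum_i\rho_i\le2r\sqrt{2mB}$. Let period $i$ be a word of $A_i$ nearest to $z$.

Call a round *clean* if its position $j$ in its period exceeds $D$ and the period agrees with $z$ in positions $j-D,\ldots,j$. The number of rounds that are not clean is at most

$$rD+2(D+1)r\sqrt{2mB}\le rm/20.$$

Choose $K$ distinct positions $j>D$ at random. For each, take $z_{j-D}\ldots z_{j-1}$ as a leaf that gives probability $\frac34$ to $z_j$. Any round reaches one of these leaves with probability at most $K/(m-D)$, with equality for clean rounds. The expected advantage of the tree is therefore at least

$$\frac{Krm}{m-D}\Big(0.95\log\frac32-0.05\log2\Big)\ge0.35\,rK.$$

Fix a tree that achieves this. In each leftover round, output a bit to which the learner gives no more probability than the tree does. The regret is at least $0.35\,rK-0.1\,r\ge rK/4$. ∎

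This completes the proof of Thm. 1. Some condition of the form $B\gtrsim k$ is necessary there. Suppose $B\le k/(4|\Sigma_{in}|)$ and $k\le n$. Use a de Bruijn input whose period $m$ is the largest power of two not exceeding $k/|\Sigma_{in}|$, and attach a fixed random output bit to each position. A tree with at most $k$ leaves has zero loss. The learner loses at least $(m-B)\log2$ per period in expectation, so its regret is $\Omega(n)$.

The results have two direct applications. First, the growth of the mixture in [17] cannot be avoided. By Thm. 3(a), any learner that retains its $O(k\log n)$ guarantee needs $\Omega(n/\log^4n)$ bits, even on data generated by a tree with $O(\log n)$ leaves.

Second, Thm. 1 applies to compressors that feed a sequential model of $B$ bits to an arithmetic coder. Restarting the model when memory is full is optimal among deterministic models, up to logarithms. If the encoder and decoder share random bits, the redundancy per leaf drops from about $n/B$ to about $\sqrt{n/B}$.

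We have not optimized the logarithmic factors, and the algorithm is not practical as it stands. The tradeoff for a randomized learner facing an adversary who sees its forecasts is not determined here.
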